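# Learning Monotone DNF and Horn Formulas with Persistently Noisy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone DNF formulas and Horn formulas are two basic classes that can be learned exactly from equivalence and membership queries. If the membership oracle makes persistent errors, repeating a query does not help. For monotone DNF, random omissions and false negatives have been tractable since the work of Angluin and Slonim. To our knowledge, two-sided errors have remained open for both classes.

We give polynomial-time exact learning algorithms for both classes at every error rate below 1/2. More generally, it suffices that the oracle says "yes" with probability at least $p$ on positive points and at most $q$ on negative points, where $p-q$ is inverse polynomial. The algorithms arrange their queries in tables and locate dense blocks with a convex program.

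The guarantees hold in a semi-random model, which includes point-dependent error rates. For monotone DNF the algorithm is deterministic, and the teacher may know every error in advance. We also obtain distribution-free PAC learning of monotone DNF when examples and queries are both noisy.

## I. Introduction

This paper studies exact learning of an unknown formula $f:\{0,1\}^n\to\{0,1\}$ from two kinds of queries. An *equivalence query* proposes a formula, and the teacher either confirms it or returns a point on which it is wrong. A *membership query* asks for a value $f(x)$. With correct answers, monotone DNF formulas [1] and Horn formulas [3] are learnable in polynomial time.

We keep equivalence queries reliable and let the membership oracle be faulty. Several features make this setting difficult:

- **Persistence:** a point always receives the same answer, so its noise cannot be averaged away.
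- **Two-sided errors:** neither "yes" nor "no" can be trusted.
- **Small gap:** a positive point may be only slightly more likely to receive "yes" than a negative point.
- **Heterogeneity:** error rates may vary from point to point, so the frequency of "yes" in a set does not determine how many of its points are positive.
- **Adversarial counterexamples:** the teacher may steer the learner toward points where the oracle is uninformative.

The classical algorithms shrink a stored example whenever one membership query permits it. A single false answer can therefore undo their progress.

### A. Our Contributions

Suppose that $f$ has at most $s$ terms or clauses. Suppose also that the oracle answers 1 with probability at least $p$ when $f(x)=1$, and at most $q$ when $f(x)=0$. We show that both classes are exactly learnable in polynomial time whenever
$$p-q\ \ge\ 1/\mathrm{poly}(n,s).$$
All hypotheses are formulas of the same type as the target. An adversary may also correct any of the oracle's errors, which can destroy their statistical regularity.

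For monotone DNF, the adversary may see all the noise before choosing answers and counterexamples. For Horn formulas, it sees the noise at a point once that point has been queried. Our polynomials have large degree, and we have not tried to optimize them.

Section II gives the algorithms, Section III the model, and Section IV the guarantees. Sections V–VIII contain the proofs, and Section IX lists remaining questions.

### B. Related Work

*1) Faulty membership queries.* Goldman, Kearns and Schapire [12] introduced persistent noise. Angluin and Slonim [5] learned monotone DNF when a constant fraction of answers is missing, and extended their algorithm to false negatives. Bshouty and Eiron [7] allowed all but an inverse polynomial fraction of answers to be missing. In these results for monotone DNF, a "yes" is always correct.

**Table I. Polynomial-time learning with persistent faults**

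| Paper | Class | Faults | Guarantee |
|---|---|---|---|
| Angluin, Slonim [5] | monotone DNF | random omissions or false negatives | exact |
| Bshouty, Eiron [7] | monotone DNF | random omissions at rate $1-1/\mathrm{poly}$ | exact |
| Angluin et al. [4] | monotone DNF | polynomially many errors in total | exact |
| Bisht et al. [6] | learnable projection-closed classes | polynomially many errors in total | exact |
| Ron, Rubinfeld [15] | finite automata | random two-sided errors | uniform distribution |
| Jackson et al. [14] | DNF | random two-sided errors | uniform distribution |
| This paper | monotone DNF, Horn | semi-random two-sided errors at rate $1/2-1/\mathrm{poly}$ | exact |

A constant error rate produces exponentially many errors, so [4] and [6] do not give polynomial bounds here. Nor should one expect a general reduction from errors to omissions: Feldman and Shah [11] separate the two models, assuming that learning noisy parities is hard.

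We use three ideas from this literature. Placing unverified terms in the hypothesis and pruning them by counterexamples comes from [5]. Intersecting stored examples with counterexamples, and the ordering invariant in our Horn analysis, come from [3]. Tables indexed by prefixes and suffixes are standard in automata learning; see [15].

*2) Convex methods for planted problems.* Feige and Kilian [10] showed that semidefinite relaxations can withstand monotone adversaries. Our program (1) is the box-constrained nuclear norm program of Chen, Sanghavi and Xu [8], with a different regularization weight. We also use their monotonicity argument and their reduction from heterogeneous probabilities. Our tables need not have a cluster structure, so we prove the required guarantees directly.

## II. Algorithms

We identify a point of $\{0,1\}^n$ with a subset of $[n]$. A *term* is a pair $(B,h)$ with *body* $B\subseteq[n]$ and $h\in\{0,\dots,n\}\setminus B$. A point $x$ *satisfies* it if $B\subseteq x$ and $h\notin x$. The choice $h=0$ imposes no second condition.

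A *Horn DNF* is a disjunction of such terms, and it is *monotone* if every term has $h=0$. Horn formulas are exactly the negations of Horn DNFs, so we work with the latter. A point $x$ is *positive* if $f(x)=1$. Write $g(x)$ for the oracle's answer, and set
$$\gamma=p-q,\qquad t=(p+q)/2.$$
The inputs are $n$, an upper bound $s\ge1$ on the number of terms, $p$, $q$, and a failure probability $\delta\in(0,1)$.

**The convex program.** A *table* is a set $\Omega\subseteq[d]\times[d]$ together with a point $z_{ij}$ for each $(i,j)\in\Omega$. Given $\lambda\ge1$, consider
$$\max_{Y\in[0,1]^{d\times d}}\ \Phi(Y):=\sum_{(i,j)\in\Omega}\big(g(z_{ij})-t\big)Y_{ij}-\lambda\|Y\|_*. \tag{1}$$
Here $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|$ will denote the spectral norm.

This concave maximization can be solved to any fixed additive accuracy in polynomial time [13]. We therefore have a procedure **Dense** that returns either "none" or a feasible $Y$ with $\Phi(Y)>0$, and that returns such a $Y$ whenever the optimum is at least 1.

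**Collecting counterexamples.** The procedure **Collect**$(\mathcal L,Q)$ takes two sets of points and obtains positive counterexamples $a_1,\dots,a_N$. To obtain $a_j$, it forms
$$\mathcal X_j=Q\cup\mathcal L\cup\{y\cap a_i\cap a_l:\ y\in\mathcal L,\ i\le l<j\}.$$
It proposes the disjunction of all terms $(x,h)$, with $x\in\mathcal X_j$, that no earlier negative counterexample satisfies. In the monotone case only $h=0$ is used. It repeats this until a positive counterexample arrives, and calls that point $a_j$. If a hypothesis is confirmed, learning ends.

Each negative counterexample eliminates a term. Thus a call makes at most $N+(n+1)|\mathcal X_N|+1$ equivalence queries. Moreover,
$$\text{if }x\in\mathcal X_j\text{ and }a_j\text{ satisfy a common term of }f,\text{ then }x\not\subseteq a_j. \tag{2}$$
Indeed, if the common term is $(B,h)$, then $(x,h)$ implies $f$ and is never eliminated. So $a_j$ does not satisfy $(x,h)$.

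**Monotone DNF.** Let $\sigma=s$; a larger value is used only in Section VIII. Set
$$m=\left\lceil\max\{(48\sigma/\gamma)^2n,\ \ln(1/\delta)\}\right\rceil,\quad \lambda=4\sqrt{mn},\quad D=4nm^2,\quad N=\sigma D+1. \tag{3}$$

A *group* is a list of $m$ strings $u_1v_1,\dots,u_mv_m$, all cut at the same position, with distinct prefixes $u_i$ and distinct suffixes $v_i$. Its table consists of the $m^2$ distinct points $z_{ij}=u_iv_j$. Lemma 2 finds a group in any set of more than $2nm^2$ points.

The procedure **Test**$(S)$ extracts disjoint groups from $S$ until at most $2nm^2$ points remain. It accepts if Dense returns a matrix on the table of some group.

> **Algorithm 1: Monotone DNF**
>
> Start with $\mathcal L=\{[n]\}$ and repeat the following round.
> 1. Obtain $a_1,\dots,a_N$ from Collect$(\mathcal L,\emptyset)$.
> 2. For each $i\in[N]$ and $y\in\mathcal L$, call $y\cap a_i$ *accepted for $i$* if Test accepts the set $\{y\cap a_i\cap a_j:j>i\}$.
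> 3. For each $i$ that has an accepted point, add one of minimum cardinality to $\mathcal L$.

**Horn DNF.** For this algorithm the parameters are
$$R=s(n+1)+1,\qquad k=\left\lceil\frac{16}{\gamma}\ln\frac{4R}{\delta}\right\rceil,\qquad w=\left\lceil\frac{400s^2kR}{\gamma\delta}\right\rceil,$$
$$N=w^6,\qquad m=w^4,\qquad \lambda=4w^5. \tag{4}$$
It stores an ordered sequence of *bags*, each holding $k$ points.

> **Algorithm 2: Horn DNF**
>
> Start with no bags and repeat the following round. Abort after $R$ rounds, or if there are more than $s$ bags.
> 1. Let $\mathcal L$ be the union of the bags $\mathcal B_1,\dots,\mathcal B_r$, and let $Q$ be the set of points queried for membership so far. Obtain $a_1,\dots,a_N$ from Collect$(\mathcal L,Q)$. Set $J=[N]$.
> 2. For $\ell=1,\dots,r$ in order, and each $y\in\mathcal B_\ell$, run Peel$(y)$. For every index $i$ that it removes from $J$, put $y\cap a_i$ in an initially empty multiset $\mathcal P_\ell$.
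> 3. Let $\mathcal P_{r+1}$ be the multiset of the points $a_i$ with $i$ still in $J$.
> 4. Choose $\ell\le r+1$ with $|\mathcal P_\ell|$ largest. Replace or create $\mathcal B_\ell$ by drawing $k$ independent uniform samples from $\mathcal P_\ell$.

The procedure **Peel**$(y)$ sets $z_{ij}=y\cap a_i\cap a_j$ for $i\le j$ in $J$. A pair $(i,j)$ is *fresh* if $z_{ij}\notin\mathcal X_j$ and $z_{ij}$ was not queried before this call. Let $F$ be the set of $i\in J$ for which $(i,i)$ is fresh. These notions stay fixed during the call. Peel queries the points of all fresh pairs and then runs two phases.

*Phase 1.* The *candidates* are the sets
$$C(z,h)=\{i\in F:\ z\subseteq a_i,\ h\notin a_i\},$$
where $z$ is one of the points $z_{ij}$ and $0\le h\le n$. While some candidate $C$ has $|C\cap J|\ge m$ and the average of $g(z_{ii})$ over $C\cap J$ is at least $t$, remove $C\cap J$ from $J$.

*Phase 2.* For $I\subseteq F$, consider the fresh pairs $(i,j)$ with $i<j$ in $I$. Let $\Omega(I)$ consist of those whose point occurs fewer than $m$ times among these pairs. For the current $J$, write $I_h=\{i\in F\cap J:h\notin a_i\}$. While Dense returns a matrix $Y$ on some table $\Omega(I_h)$, draw $(i,j)\in\Omega(I_h)$ with probability proportional to $Y_{ij}$, and remove one of $i,j$ from $J$ by a fair coin.

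### A. Remarks about the Algorithms

*Use of tables.* A teacher who knows the noise may choose counterexamples on which the oracle is always wrong. However, a group is specified by about $mn$ bits, while its table has $m^2$ entries. For $m\gg n$, the noise is therefore well behaved on all such tables simultaneously.

*Use of the convex program.* Counting "yes" answers is insufficient. An adversary can offset a small positive block by correcting false positives elsewhere. In (1) we have $Y\ge0$, so corrections cannot create a signal in an all-negative table or weaken the signal of an all-positive block.

*Use of bags.* Peel guarantees only that an $\Omega(\gamma)$ fraction of its output is positive. A bag is large enough to contain a positive point. Resampling keeps its size fixed.

## III. The Semi-Random Membership Oracle

**Definition 1 (Semi-random oracle).** Fix $f$ and $0\le q<p\le1$. Draw independent bits $\xi(x)$, one for each point, with mean $p$ if $f(x)=1$ and mean $q$ otherwise. An adversary chooses answers $g(x)\in\{0,1\}$ subject to
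$$g(x)\ge\xi(x)\ \text{ if }f(x)=1,\qquad g(x)\le\xi(x)\ \text{ if }f(x)=0.$$
Repeated queries receive the same answer. The adversary also chooses the counterexamples to equivalence queries, and these must be valid for $f$.

**Definition 2 (Adversaries).** An *omniscient* adversary sees all of $\xi$ in advance. An *on-line* adversary sees $\xi(x)$ when $x$ is first queried, just before answering. Both know $f$ and the learner's past actions, and both are computationally unbounded.

### A. Special Cases

The following oracles are all realized by on-line adversaries.

- **Persistent classification noise:** $p=1-\eta$, $q=\eta$ and $g=\xi$.
- **One-sided errors:** $p=1$ or $q=0$, at any error rate below 1.
- **Random omissions:** read a missing answer as 0. Then $q=0$, and $p$ is the probability of receiving an answer.
- **Massart noise:** answers are independent, with mean $p_x\ge p$ at positive points and $q_x\le q$ at negative points. As in [8], the adversary corrects a wrong bit with probability $(p_x-p)/(1-p)$ or $(q-q_x)/q$, respectively.

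Negating $f$ and the answers replaces $(p,q)$ by $(1-q,1-p)$ and preserves $\gamma$. Our results therefore apply equally to monotone CNF and to conjunctions of Horn clauses.

## IV. Main Results: Performance Guarantees

### A. A Monotone Lemma

Write $\zeta(x)=\xi(x)-\mathbb E\xi(x)$. The *noise matrix* $E$ of a table has entries $\zeta(z_{ij})$ on $\Omega$ and zeros elsewhere. A bound on its norm controls the program for every choice of answers.

**Lemma 1.** *Suppose that a table has $\|E\|\le\lambda$. For every $g$ allowed by Definition 1:*

*(a) If $Y$ is feasible and $\Phi(Y)>0$, then*
$$\sum_\Omega Y_{ij}f(z_{ij})>\frac\gamma4\sum_\Omega Y_{ij}.$$
*In particular, the table contains a positive point.*

*(b) If $\Omega$ contains a $K\times K$ block of positive points with $K\ge6\lambda/\gamma$, then Dense returns a matrix.*

### B. Main Theorems

**Theorem 1.** *Let $f$ be a monotone DNF with at most $s$ terms. With probability at least $1-\delta$ over $\xi$, the following holds against every omniscient adversary. Algorithm 1 outputs a monotone DNF equivalent to $f$ in time $\mathrm{poly}(n,s,1/\gamma,\log(1/\delta))$.*

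**Theorem 2.** *Let $f$ be a Horn DNF with at most $s$ terms. Against any on-line adversary, Algorithm 2 runs in time $\mathrm{poly}(n,s,1/\gamma,1/\delta)$. With probability at least $1-\delta$, it outputs a Horn DNF equivalent to $f$.*

The requirement $p>q$ cannot be dropped from Theorem 1. At $p=q$ the answers may be independent of $f$, and equivalence queries with DNF hypotheses do not suffice to learn monotone DNF in polynomial time [2].

### C. Consequences and Comparison with Literature

*1) Two-sided noise.* Taking $p=1-\eta$ and $q=\eta$ gives the following.

**Corollary 1.** *Suppose that membership answers are persistent and independently wrong, each with probability at most $\eta<1/2$. Then monotone DNF and Horn formulas are exactly learnable from an on-line teacher in time $\mathrm{poly}(n,s,1/(1-2\eta),1/\delta)$.*

This removes the assumption in [5] and [7] that a "yes" is reliable. Taking $q=0$ in Theorem 2 also extends the omission guarantee of [7] to Horn formulas, with a larger polynomial.

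*2) Distribution-free learning.* The result of [14] covers all DNF formulas under the uniform distribution. For our two classes, any distribution is allowed.

**Corollary 2.** *Fix any distribution $\mathcal D$. Suppose that equivalence queries are replaced by independent examples from $\mathcal D$. In each of the following cases, one can find a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.*

*(a) The setting is that of Theorem 1 or 2, and the examples are correctly labeled.*

*(b) The setting is that of Theorem 1, and each example's label is flipped independently with a known probability $\eta<1/2$.*

*The time is polynomial in $n,s,1/\gamma,1/\epsilon,1/\delta$ and, in case (b), $1/(1-2\eta)$.*

## V. Proof of Lemma 1

Every point satisfies
$$g(x)-t\ \le\ \zeta(x)-\gamma/2+2f(x). \tag{5}$$
At a negative point, this follows from $g(x)\le\xi(x)=\zeta(x)+q$. At a positive point, the right side is at least $2-p-\gamma/2=2-t-\gamma\ge1-t$.

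At a positive point we also have
$$g(x)-t\ \ge\ \xi(x)-t=\zeta(x)+\gamma/2. \tag{6}$$

Norm duality gives $|\langle E,Y\rangle|\le\lambda\|Y\|_*$. Since $Y\ge0$, inequality (5) yields
$$\Phi(Y)\le\sum_\Omega Y_{ij}\big(2f(z_{ij})-\gamma/2\big).$$
This proves (a).

For (b), let $Y$ be the indicator matrix of the block, so that $\|Y\|_*=K$. By (6),
$$\Phi(Y)\ge\gamma K^2/2-2\lambda K\ge\lambda K\ge1. \qquad\blacksquare$$

## VI. Proof of Theorem 1

We use the parameters (3) and identify each monotone term with its body. The proof has three steps.

### A. Step 1: Finding Groups

**Lemma 2.** *Every $S\subseteq\{0,1\}^n$ with $|S|>2nm^2$ contains a group, and one can be found in polynomial time.*

*Proof.* For each cut position $e\in\{0,\dots,n\}$, greedily choose a maximal subset of $S$ with distinct prefixes and distinct suffixes. Let $U_e$ and $V_e$ be its sets of prefixes and suffixes. Suppose that all these subsets have fewer than $m$ elements.

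By maximality, each $x\in S$, when cut at $e$, has its prefix in $U_e$ or its suffix in $V_e$. Both $U_0$ and $V_n$ contain the empty string. Given $x$, take the largest $e\le n-1$ for which its prefix lies in $U_e$. Its suffix after position $e+1$ then lies in $V_{e+1}$, so
$$x\in U_e\times\{0,1\}\times V_{e+1}.$$
Summing over $e$ gives $|S|\le2nm^2$, a contradiction. $\blacksquare$

### B. Step 2: Correctness of the Test

Let $\mathcal G$ be the event that the table of every possible group has $\|E\|\le\lambda$. There are at most $(n+1)2^{mn}$ groups, and the points within each table are distinct. By Lemma 3 in the Appendix,
$$\Pr[\mathcal G^c]\le(n+1)2^{mn}81^m e^{-8mn}\le e^{-mn}\le\delta.$$
This event depends only on $\xi$. We assume it for the rest of the section.

**Proposition 1.** *Let $S$ be a set of at most $\sigma D$ points, all contained in a point $x$.*

*(a) If Test accepts $S$, then $x$ is positive.*

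*(b) If at least $D$ points of $S$ contain a common term of $f$, then Test accepts $S$.*

*Proof.* Every table point is contained in the union of two points of $S$, and hence in $x$. If Test accepts, some table point is positive by Lemma 1(a). Since $f$ is monotone, this proves (a).

For (b), let $B$ be the common term. At most $2nm^2=D/2$ points are left outside the groups, and there are at most $\sigma D/m$ groups. So some group has $K$ points containing $B$, where
$$K\ge\frac m{2\sigma}\ge\frac{24\sqrt{mn}}\gamma=\frac{6\lambda}\gamma.$$
If $u_iv_i$ and $u_jv_j$ contain $B$, then so does $u_iv_j$. These $K$ points thus index an all-positive block, and Lemma 1(b) applies. $\blacksquare$

### C. Step 3: Progress in Each Round

For each term $B$ of $f$, define
$$b(B)=\min\{|y|:\ y\in\mathcal L,\ B\subseteq y\},\qquad \Psi=\sum_B b(B).$$
The potential $\Psi$ is a nonnegative integer. It starts at most $sn$ and never increases.

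Call an index $j$ *genuine* if $a_j$ is positive and contains no positive point of $\mathcal X_j$.

**Proposition 2.** *Suppose that steps 2 and 3 of Algorithm 1 are run on any points $a_1,\dots,a_N$ with more than $sD$ genuine indices. Then $\Psi$ decreases.*

*Proof.* For each term $B$, mark the last $D$ genuine indices $j$ with $B\subseteq a_j$, or all of them if there are fewer. Some genuine index $i$ is unmarked. Every term contained in $a_i$ is then contained in $a_j$ for at least $D$ genuine indices $j>i$.

We claim that, for $y\in\mathcal L$, the point $x=y\cap a_i$ is accepted for $i$ exactly when it is positive. One direction is Proposition 1(a).

For the other direction, let $B\subseteq x$ be a term, and take $D$ genuine indices $j>i$ with $B\subseteq a_j$. The points $x\cap a_j$ all contain $B$. If $j<j'$ are two of these indices, then $x\cap a_j$ is a positive point of $\mathcal X_{j'}$, so it is not contained in $a_{j'}$. It therefore differs from $x\cap a_{j'}$. The $D$ points are distinct, and Proposition 1(b) proves the claim.

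In particular, $[n]\cap a_i$ is accepted. Let $x^*$ be the point added for $i$. It is positive, so it contains a term $B$, and $B\subseteq a_i$. Let $y_B\in\mathcal L$ attain $b(B)$ at the start of the round. By the claim, $y_B\cap a_i$ is accepted. Since $i$ is genuine, $y_B\not\subseteq a_i$. Hence
$$|x^*|\le|y_B\cap a_i|<|y_B|=b(B),$$
and adding $x^*$ lowers $b(B)$. $\blacksquare$

By (2), all $N=sD+1$ indices produced by Collect are genuine. At most $sn$ rounds can therefore be completed, and a hypothesis is confirmed by round $sn+1$. Throughout, $|\mathcal L|\le1+snN$, so each round takes polynomial time. This proves Theorem 1. $\blacksquare$

## VII. Proof of Theorem 2

We now use the parameters (4), and set $K=\lceil6\lambda/\gamma\rceil\le25w^5/\gamma$. The property of Horn terms that we need is:
$$\text{if }x\cap x'\text{ satisfies a term, then }x\text{ or }x'\text{ satisfies it.} \tag{7}$$
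Indeed, both points contain the body, and at least one omits $h$.

### A. Step 1: Controlling the Noise in One Call

Fix a call Peel$(y)$. If $j<j'$, then $z_{ij}\in\mathcal X_{j'}$. Consequently,
$$\text{fresh pairs with different second indices have different points.} \tag{8}$$

Call the call *good* if the following two conditions hold.

- **(G1)** Let $A=C\setminus(C_1\cup\dots\cup C_v)$, where $C,C_1,\dots,C_v$ are any candidates and $0\le v\le N/m$. If $|A|\ge m$, then the average of $\zeta(z_{ii})$ over $A$ has absolute value at most $\gamma/4$.
- **(G2)** For every $I\subseteq F$, the table $\Omega(I)$ has $\|E\|\le\lambda$.

Every set $C\cap J$ examined in Phase 1 has the form in (G1), because each removal takes at least $m$ indices.

Condition on the history before the call. This fixes the fresh pairs, the candidates and all tables $\Omega(I)$. Because the adversary is on-line, the bits $\xi$ at unqueried points still have their original product distribution.

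By (8), the points $z_{ii}$ with $i\in F$ are distinct. The number of sets in (G1) is at most
$$\big(1+(n+1)N^2\big)^{N/m+1}\le(w^{13})^{2w^2}\le e^{26w^3}.$$
By Hoeffding's inequality, each fails with probability at most $2e^{-m\gamma^2/8}$. Our parameters give $w\gamma^2\ge6400$, so this is at most $2e^{-800w^3}$. Thus (G1) fails with probability at most $e^{-w}$.

Each point occurs fewer than $m$ times in $\Omega(I)$. By Lemma 3, (G2) fails with probability at most
$$2^N81^Ne^{-\lambda^2/(2m)}=162^Ne^{-8N}\le e^{-w}.$$
Each call is therefore good with conditional probability at least $1-2e^{-w}$.

### B. Step 2: What Peel Removes

**Proposition 3.** *A good call Peel$(y)$ has the following properties.*

*(a) In each set removed in Phase 1, at least a $\gamma/8$ fraction of the indices $i$ have $z_{ii}$ positive. Each index $i$ removed in Phase 2 has $z_{ii}$ positive with conditional probability at least $\gamma/8$.*

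*(b) Let $(B,h)$ be a term of $f$, and suppose that $y$ is the first point processed in the round that contains $B$. After the call, fewer than $2K$ indices $i\in J$ have $a_i$ satisfying $(B,h)$.*

*Proof.* (a) Let $\phi$ be the positive fraction in a set removed in Phase 1. Averaging (5) over this set and using (G1) gives $0\le\gamma/4-\gamma/2+2\phi$. So $\phi\ge\gamma/8$.

In Phase 2, (G2) and Lemma 1(a) show that the sampled point $z_{ij}$ is positive with probability at least $\gamma/4$. Since $z_{ij}=z_{ii}\cap z_{jj}$, property (7) then makes $z_{ii}$ or $z_{jj}$ positive. The fair coin loses at most a factor of two.

(b) Let $V$ be the set of indices in question. We first show that every pair $i\le j$ in $V$ is fresh. The point $z_{ij}$ satisfies $(B,h)$ and is contained in $a_j$. By (2), it is not in $\mathcal X_j$. In particular, it was not queried in an earlier round. Points queried by earlier calls in this round are subsets of points that do not contain $B$, so they differ from $z_{ij}$ too. Thus the pair is fresh, and $V\subseteq I_h$.

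Next we show that every pair $i<j$ in $V$ lies in $\Omega(I_h)$. Put $z=z_{ij}$ and $C=C(z,h)$. For every $i'\in C$, the point $z_{i'i'}$ contains $z\supseteq B$ and omits $h$, so it is positive. If $|C\cap J|\ge m$ held at the end of Phase 1, then (6) and (G1) would give an average answer of at least $t+\gamma/4$ on this set. Phase 1 would not have ended. Hence $|C\cap J|<m$ from then on.

Any fresh pair $(i',j')$ in $I_h$ with point $z$ has $j'=j$ by (8). It also has $i'\in C\cap J$. There are fewer than $m$ such pairs, so $(i,j)\in\Omega(I_h)$.

Finally, suppose that $|V|\ge2K$. The $K$ smallest and the $K$ largest indices of $V$ then index an all-positive block of $\Omega(I_h)$. By (G2) and Lemma 1(b), Phase 2 would not have ended. $\blacksquare$

### C. Step 3: Maintaining the Bags

We maintain two invariants, adapted from [3].

- **(I1)** Every bag contains a positive point.
- **(I2)** If a point of $\mathcal B_\ell$ satisfies a term $(B,h)$ of $f$, then no point of an earlier bag contains $B$.

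These imply that there are at most $s$ bags. Indeed, by (I1) we can choose for each bag a term satisfied by one of its points, and by (I2) the chosen terms are distinct.

An index removed by Peel$(y)$ lies in $F$, so $z_{ii}\notin\mathcal X_i$. Since $y\in\mathcal X_i$, the point $z_{ii}$ is a proper subset of $y$. Replacing a bag therefore lowers the largest cardinality of its points, and each bag is replaced at most $n$ times. While the invariants hold, at most $s(n+1)=R-1$ rounds can be completed.

It remains to bound the probability that a round breaks the invariants. Suppose that they hold at its start. The round makes at most $sk$ calls to Peel, and all are good except with probability $2ske^{-w}$. The selected multiset satisfies $|\mathcal P_\ell|\ge N/(s+1)$.

*Invariant (I1).* For each fixed $\ell'\le r$, consider the points placed in $\mathcal P_{\ell'}$ by Phase 2. Subtract from each indicator of positivity its conditional expectation. This gives at most $N$ martingale differences, each bounded by 1 in absolute value. By Azuma's inequality, their sum is at least $-w^4$ except with probability $e^{-w^8/(2N)}\le e^{-w}$.

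Suppose that this holds for all $\ell'\le r$ and that all calls are good. If $\ell\le r$, then Proposition 3(a) shows that the number of positive points in $\mathcal P_\ell$ is at least
$$\frac\gamma8|\mathcal P_\ell|-w^4\ \ge\ \frac\gamma{16}|\mathcal P_\ell|,$$
where we used $w^2\ge16(s+1)/\gamma$. If $\ell=r+1$, all its points are positive. In either case, the new bag has no positive point with probability at most
$$(1-\gamma/16)^k\le\delta/(4R).$$

*Invariant (I2).* Call an index $i$ *late* if $a_i$ satisfies a term of $f$ whose body is contained in a point of $\mathcal B_1\cup\dots\cup\mathcal B_{\ell-1}$. When all calls are good, Proposition 3(b) shows that at most $2Ks$ late indices remain after those bags have been processed. The probability that any of the $k$ samples comes from a late index is thus at most
$$k\cdot\frac{2Ks(s+1)}N\le\frac{100s^2k}{\gamma w}\le\frac\delta{4R}.$$

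Suppose that none does. If $\ell=r+1$, then (I2) holds for the new bag by the definition of lateness. Otherwise, each new point has the form $y\cap a_i$ with $y$ in the old $\mathcal B_\ell$. By (7), any term it satisfies is satisfied by $y$ or by $a_i$. In the first case the old invariant applies, and in the second we use that $i$ is not late. Either way, no point of an earlier bag contains the body of that term.

For bags after $\mathcal B_\ell$, (I2) persists because each new point is a subset of an old point of $\mathcal B_\ell$. Bags before $\mathcal B_\ell$ are unaffected.

Summing over $R$ rounds, the invariants fail with probability at most
$$R(2sk+s)e^{-w}+\delta/2\ \le\ 3Rsk/w+\delta/2\ <\ \delta.$$
Outside this event, a hypothesis is confirmed by round $R$.

Finally, $|\mathcal L|\le sk$ and $|Q|\le RskN^2$ throughout, and each iteration of either phase of Peel removes an index. The running time is therefore polynomial. $\blacksquare$

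## VIII. Proof of Corollary 2

Part (a) is the standard simulation of [1]. Let $M$ be the polynomial bound on the number of equivalence queries. Check each hypothesis on $\lceil\epsilon^{-1}\ln(M/\delta)\rceil$ new examples. Return a misclassified example if there is one, and otherwise output the hypothesis. The probability of outputting a hypothesis of error above $\epsilon$ is at most $\delta$. This simulation uses no unrevealed bit of $\xi$, so both theorems apply. The total failure probability is at most $2\delta$.

For (b), let $y_x$ denote the noisy label of an example $x$. For any set $A$ and $c\in\{0,1\}$,
$$\Pr[x\in A,\ f(x)=c]=\frac{\mathbb E\big[\mathbf 1_A(x)\,(\mathbf 1\{y_x=c\}-\eta)\big]}{1-2\eta}.$$
As in the statistical query model [9], Hoeffding's inequality lets us estimate such probabilities to inverse polynomial accuracy. We take enough examples that all estimates below are accurate except with total probability $\delta$.

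Run Algorithm 1 for at most $sn+1$ rounds with $\sigma=\lceil8s/\epsilon\rceil$. In place of Collect, produce each $a_j$ as follows.

1. Put $\tau=\epsilon/(4|\mathcal X_j|)$. For each $z\in\mathcal X_j$, estimate $\Pr[z\subseteq x,\ f(x)=0]$ within $\tau$. Let $H$ be the disjunction of the terms $z$ whose estimate is at most $\tau$.
2. Estimate $\Pr[f(x)=1,\ H(x)=0]$ within $\epsilon/8$. If the estimate is at most $3\epsilon/8$, output $H$. Otherwise let $a_j$ be a new draw from $\mathcal D$.

The false positives of $H$ have mass at most $2\tau|\mathcal X_j|=\epsilon/2$. If $H$ is output, so do its false negatives.

Every positive point of $\mathcal X_j$ is a term of $H$. Hence, if $H$ is not output, the index $j$ is genuine with conditional probability at least $\epsilon/4$. Since $N\epsilon/4\ge2sD$, the Chernoff bound shows that a round is completed with accurate estimates and at most $sD$ genuine indices with probability at most $e^{-sD/4}$. Over $sn+1$ rounds, this totals at most $e^{-m}\le\delta$.

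Outside these events and $\mathcal G^c$, Proposition 2 allows at most $sn$ completed rounds, so some $H$ is output. The total failure probability is at most $3\delta$. Rescaling $\delta$ completes both parts. $\blacksquare$

## IX. Conclusion

Monotone DNF and Horn formulas remain exactly learnable in polynomial time when membership answers are persistently wrong in both directions, at any rate an inverse polynomial below 1/2. The equivalence queries force the teacher to supply many distinct points within a term. A convex program then detects the block that these points create in a table of noisy answers.

We do not know whether Horn formulas can be learned against an omniscient adversary. Phase 1 of Peel relies on noise that the teacher has not yet seen. It would also be useful to reduce the query complexity substantially.

## Appendix: A Technical Lemma

The following is the standard net bound, allowing for repeated entries.

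**Lemma 3.** *Let $E$ be a $d\times d$ matrix whose entries are, in a fixed pattern, either zero or one of the variables $\zeta(x)$. Suppose that each variable occurs at most $\mu$ times. Then*
$$\Pr[\|E\|>\lambda]\le81^d\,e^{-\lambda^2/(2\mu)}.$$

*Proof.* The unit sphere in $\mathbb R^d$ has a $1/4$-net $\mathcal N$ with at most $9^d$ points, and $\|E\|\le2\max_{u,v\in\mathcal N}u^\top Ev$ [16, Section 4.4].

Fix $u,v\in\mathcal N$ and write $u^\top Ev=\sum_xc_x\zeta(x)$. Here $c_x$ is the sum of $u_iv_j$ over the entries occupied by $\zeta(x)$. By Cauchy–Schwarz, $\sum_xc_x^2\le\mu\sum_{i,j}u_i^2v_j^2=\mu$.

The variables $\zeta(x)$ are independent and centered, and each lies in an interval of length 1. Hoeffding's inequality gives $\Pr[u^\top Ev>\lambda/2]\le e^{-\lambda^2/(2\mu)}$. A union bound over $\mathcal N^2$ finishes the proof. $\blacksquare$
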